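# Variational Inequalities with Functional Constraints without a Prox Function: Optimal Polynomial-Time Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mirror descent solves a bounded monotone variational inequality with convex functional constraints in $O(N)$ oracle calls, where $N=M^2R^2/\varepsilon^2$. This requires a prox function that is known and has a computable proximal mapping. We determine the cost of removing that requirement. For any convex body in $\mathbb R^n$ given by a projection, membership or linear optimization oracle, we construct a polynomial-time method that makes $O((n^2N\ln 2N)^{1/3})$ calls. Here $N$ refers to the best norm and prox function, and the method knows neither. We prove that this bound is optimal up to logarithms for $\ln n\lesssim N\le n$. The lower bound holds for resisting oracles, for fixed $\delta$-monotone operators, and for oracles that report the first violated constraint. For a fixed convex program with exact subgradients on the unit ball of a normed space, random queries do better. When $N$ is polylogarithmic, the optimal number of calls is then $\sqrt n$ up to logarithms.

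**Keywords:** Variational inequality · Functional constraints · Mirror descent · Cutting planes · Wills functional · Lower complexity bounds.

## Introduction

Monotone variational inequalities (VIs) include convex minimization, convex-concave saddle point problems and many equilibrium models. In applications the feasible set is often described partly by convex inequalities. Recent first-order methods for such problems appear in [1, 27, 28].

Alkousa, Stonyakin, Alashqar and Ablaev [1] treat bounded monotone and $\delta$-monotone operators in an arbitrary norm. They combine mirror descent [21] with Polyak's switching rule [23]. Their basic estimate is $O(N)$ iterations, with $N=M^2R^2/\varepsilon^2$. Here $M$ bounds the oracle vectors and $R^2$ is the range of a strongly convex prox function. Like most work on mirror descent, they make a *simplicity assumption*: the prox function is given, and its proximal mapping is easy to compute.

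Outside a short list of standard geometries, this assumption is the main difficulty. Srebro, Sridharan and Tewari [24] showed that a nearly regret-optimal prox function exists in great generality. Gatmiry, Schneider and Jegelka [9] compute one in time exponential in the dimension $n$. They also show that verifying strong convexity is hard, which does not rule out efficient methods of another kind. Cutting-plane methods run in polynomial time on any body, but their guarantee is linear in $n$ [4, 20], even when $N=O(\ln n)$. Efficient methods based on Steiner points and related selectors were recently obtained for $\ell_p$ balls [14, 16].

This paper asks how much of the mirror descent guarantee a polynomial-time method can recover on an arbitrary body. The answers, up to logarithmic factors, are as follows.

| Problem | Prox function given | Polynomial time, no prox function |
|---|---|---|
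| Constrained VI, $\ln n\lesssim N\le n$ | $O(N)$ | $\widetilde\Theta(n^{2/3}N^{1/3})$ (Theorems 1, 3) |
| Fixed convex program on a unit ball, $\ln n\lesssim N\le\operatorname{polylog}n$ | $O(N)$ | $\widetilde\Theta(\sqrt n)$ (Theorems 2, 4) |

Thus the mere existence of a good prox function makes the number of calls sublinear in $n$. Having access to it can be exponentially better still.

Several ingredients come from earlier work.

- Gaussian width was used as a potential for nested convex sets in [5], and for optimization in [14, 16]. We use the Wills functional [17, 25], which also occurs in universal coding [18], together with a changing metric.
- The initial metric is the classical $\ell$-position [22]. The stopping test is an accuracy certificate [20]. A cutting-plane method that discovers directions as needed appears in [10].
- The second algorithm uses randomized smoothing [8] and a line search in the spirit of [7].
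- Hidden chains of random directions come from parallel lower bounds [6, 19]. Lower bounds against optimization oracles in online learning appear in [12, 26]. Here the chain is hidden in the unit ball of a space that has a good prox function.

Section 1 contains definitions and tools, Section 2 the algorithms, and Section 3 their guarantees. Section 4 states the lower bounds, and Section 5 concludes. The proofs are in three appendices.

## 1 Fundamentals

We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, and $G$ for a standard Gaussian vector in $\mathbb R^n$. For $A\succ0$, let $|x|_A=\sqrt{x^\top Ax}$. The support function of a set $K$ is $h_K(p)=\max_{x\in K}\langle p,x\rangle$.

Let $Q$ be a compact convex set with $B_2\subset Q\subset\rho B_2$. A *geometry query* at $y$ returns the Euclidean projection of $y$ onto $Q$, the gauge of $Q$ at $y$, and the shortest maximizer of $\langle y,\cdot\rangle$ on $Q$. Our algorithms need only approximate answers, so a membership, separation or linear optimization oracle would also suffice [11]. We count real arithmetic operations. We treat as exact the values that the ellipsoid method computes in time polynomial in the number of digits.

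Let $F:Q\to\mathbb R^n$ be $\delta$-monotone for some $\delta\ge0$, that is, $\langle F(x)-F(y),x-y\rangle\ge-\delta$ on $Q$. Continuity is not required. Let $g_1,\dots,g_m$ be convex, put $g=\max_jg_j$, and assume that $X=\{x\in Q:g(x)\le0\}$ is nonempty.

**Definition 1.** A point $\hat x\in Q$ is an *$\varepsilon$-solution* if
$$g(\hat x)\le\varepsilon\qquad\text{and}\qquad\langle F(x),\hat x-x\rangle\le\varepsilon+\delta\quad\forall x\in X .$$

In [1] the comparison point ranges over all of $Q$. That requirement can be unsatisfiable, for example when $Q=[-1,1]$, $F=1$, $g(x)=-x$ and $\varepsilon<1/2$. We therefore use feasible comparison points.

An *oracle call* at $x\in Q$ returns $F(x)$. It also returns the value and a subgradient of the first constraint with $g_j(x)>\varepsilon$, or of $g_m$ if there is none. For $m=1$ this is the usual first-order oracle. For $m>1$ it is the access used in [1, Section 4].

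**Definition 2.** Let $N\ge1$. An instance has *size at most $N$* if there are a norm $\|\cdot\|$, a continuous function $\psi:Q\to[0,R^2]$ and a number $M$ such that:

- $\psi$ is 1-strongly convex with respect to $\|\cdot\|$;
- every oracle vector $p$ satisfies $\|p\|_*\le M$;
- $M^2R^2/\varepsilon^2\le N$.

Strong convexity at a midpoint shows that $Q$ has diameter at most $\sqrt8R$. Hence every oracle vector satisfies
$$2|p|\le\omega(p):=\max_{x,y\in Q}\langle p,x-y\rangle\le3\varepsilon\sqrt N .\tag{1}$$

A *resisting oracle* [21] may choose each answer after seeing the calls made so far. The body $Q$ is fixed in advance. A method *fails* if some instance of the class agrees with all the answers and the output is not an $\varepsilon$-solution of it. A fixed instance is a special case.

The first lemma is standard; compare [13].

**Lemma 1.** *If $\zeta_1,\dots,\zeta_k$ are independent, have mean zero and satisfy $\mathbb E\|\zeta_i\|_*^2\le\sigma^2$, then $\mathbb E\,h_Q(\sum_i\zeta_i)\le\sigma R\sqrt{2k}$.*

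Put $w(A)=\mathbb E\,h_Q(A^{1/2}G)$. Call $A\succ0$ *balanced* if
$$\frac{\det A'}{\det A}\le2\left(\frac{w(A')}{w(A)}\right)^{2n}\qquad\forall A'\succ0 .\tag{2}$$

**Lemma 2.** *(a) Given $\theta>0$, a balanced $A$ with $\theta\le w(A)\le4\theta$ can be found with probability $0.99$ in time polynomial in $n$ and $\rho$.*

*(b) If $Q$ is the unit ball of $\|\cdot\|$ and $A$ is balanced, then $\mathbb E\|A^{-1/2}G\|\le C_0\,n\ln(2n)/w(A)$, where $C_0$ is an absolute constant.*

For a nonempty compact convex set $K$, the *Wills functional* in the metric $A$ is
$$W(K,A)=\frac{\sqrt{\det A}}{(2\pi)^{n/2}}\int e^{-\frac12\min_{z\in K}|x-z|_A^2}\,dx=\mathbb E\exp\max_{z\in K}\Big(\langle A^{1/2}G,z\rangle-\tfrac12|z|_A^2\Big).\tag{3}$$
The integrand is log-concave. Let $\operatorname{cen}(K,A)$ be the mean of the corresponding probability distribution.

**Lemma 3.** *(a) $1\le W(K,A)\le e^{w(A)}$ for $K\subset Q$, and $\operatorname{cen}(K,A)\in K$.*

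*(b) $W(K,A+vv^\top)\le(1+\omega(v)/\sqrt{2\pi})\,W(K,A)$ for $K\subset Q$.*

*(c) Let $K'\subset K$ and $p\ne0$. If $\langle p,\operatorname{cen}(K,A)-z\rangle\ge2|p|_{A^{-1}}$ for all $z\in K'$, then $W(K',A)\le\frac34W(K,A)$.*

Appendix 1 proves the three lemmas.

## 2 Algorithms without a Prox Function

Algorithm 1 switches between productive and non-productive steps. It replaces the mirror step by a cut. The set $I$ contains the productive indices.

> **Algorithm 1. Wills-center method for constrained VIs.**
>
> **Input:** $\varepsilon$, $N$, $\theta$. Find a balanced $A_0$ with $\theta\le w(A_0)\le4\theta$. Set $Q_0=Q$ and $I=\emptyset$. For $k=0,1,\dots$:
>
> 1. Find $x_k\in Q$ with $|x_k-\operatorname{cen}(Q_k,A_k)|\le1/(6\sqrt N)$.
> 2. Call the oracle at $x_k$. If $g(x_k)\le\varepsilon$, set $p_k=F(x_k)$ and add $k$ to $I$. Otherwise let $p_k$ be the returned subgradient.
> 3. Set $Q_{k+1}=\{x\in Q_k:\langle p_k,x_k-x\rangle\ge\varepsilon/2\}$.
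> 4. Put $v_k=8p_k/\varepsilon$. If $|v_k|_{A_k^{-1}}\le1$ (a *short* step), set $A_{k+1}=A_k$. Otherwise (a *long* step), set $A_{k+1}=A_k+v_kv_k^\top$.
> 5. Find a probability vector $\lambda$ that minimizes, within $\varepsilon/4$,
> $$\operatorname{Res}(\lambda)=\max_{x\in Q}\sum_{i\le k}\lambda_i\langle p_i,x_i-x\rangle .$$
> If $\operatorname{Res}(\lambda)\le\varepsilon$, stop and return $\hat x=\sum_{i\in I}\lambda_ix_i/\sum_{i\in I}\lambda_i$.

Algorithm 2 minimizes a fixed convex function $f$ on the unit ball $Q$ of $\|\cdot\|$. It turns every would-be long step into a decrease of the objective. Normalize so that $M=1$, $f(0)=0$ and $\varepsilon\le1$, and put
$$\eta=\frac{\varepsilon}{50},\qquad\theta=\sqrt{\frac{n\ln 2n}{\eta^3}},\qquad r=\frac{\eta\theta}{3C_0n\ln2n}.$$
Let $A$ be balanced with $\theta\le w(A)\le4\theta$. With $t(x)=\max\{1,\|x\|\}$, define
$$\tilde f(x)=t(x)\big(f(x/t(x))+2\big),\qquad\bar f(x)=\mathbb E\tilde f(x+rA^{-1/2}G).$$
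An *estimate* at $y$ is the average of $b$ independent samples of $\nabla\tilde f(y+rA^{-1/2}G)$. Here $b=\lceil C(R^2+\ln(n/\eta))/\eta^2\rceil$ for a large absolute constant $C$.

> **Algorithm 2. Cut-or-descend method for convex minimization.**
>
> Set $y=0$. Run Algorithm 1 with accuracy $8\eta$, size parameter $R^2/(4\eta^2)$ and $A_0=A$. Replace its step 2 by the following loop.
>
> 1. *Line search.* Put $y_\sigma=y+\sigma(x_k-y)$ and $D(\sigma)=\langle\hat p,x_k-y\rangle$, where $\hat p$ is an estimate at $y_\sigma$. Accept $\sigma=0$ if $D(0)\ge-20\eta$. Otherwise accept $\sigma=1$ if $D(1)\le-4\eta$. Otherwise bisect until $D(\sigma)\in[-20\eta,-4\eta]$. Replace $y$ by $y_\sigma$ and keep its estimate $\hat p$.
> 2. Find one of the following two vectors.
>    - *Cut:* $p$ with $|p|_{A^{-1}}\le\eta$ and $\|\hat p-p\|_*\le5\eta$. Set $p_k=p$ and leave the loop.
>    - *Descent:* $d\in Q$ with $\langle\hat p,d\rangle\ge\eta|d|_A+4\eta$. Replace $y$ by $y-\eta r\,d/|d|_A$ and repeat the loop.
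>
> When the stopping test succeeds, return $y/t(y)$.

## 3 Analysis of the Algorithms

### 3.1 Analysis of Algorithm 1

**Theorem 1.** *Let $\Lambda=\ln(1+10\sqrt N)$ and $\theta=(n^2N\Lambda)^{1/3}$. Consider any body $Q$ and any resisting oracle for instances of size at most $N$. With probability at least $0.9$, Algorithm 1 returns an $\varepsilon$-solution after*
$$O\big((n^2N\ln 2N)^{1/3}\big)$$
*oracle calls. Its running time and its number of geometry queries are polynomial in $n$, $\rho$ and $N$.*

*Proof.* See Appendix 2.1.

*Remark 1.* The algorithm uses neither the norm nor $\psi$, so the bound holds for the best such pair. Even $N$ need not be known. The stopping test certifies the answer, so one can double a guess for $N$ whenever (1) or the call budget is violated.

*Remark 2.* Let $Q$ be a polytope with vertex set $V$, and suppose $|\langle p,v\rangle|\le1$ for all oracle vectors $p$ and all $v\in V$. The usual $\ell_1$ prox function on vertex weights gives $N=O(\varepsilon^{-2}\ln|V|)$, but a mirror step then has $|V|$ variables. Theorem 1 gives $\widetilde O((n/\varepsilon)^{2/3}\ln^{1/3}|V|)$ calls using only linear optimization over $Q$.

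### 3.2 Analysis of Algorithm 2

**Theorem 2.** *Let $Q$ be the unit ball of $\|\cdot\|$, and let it admit a function $\psi$ as in Definition 2. Let $f$ and $g$ be fixed convex functions with exact first-order oracles and subgradients bounded by $M$. Let $\varepsilon\le M$ and $N\ge\max\{1,M^2R^2/\varepsilon^2\}$. With probability at least $0.9$, Algorithm 2 combined with bisection finds $\hat x\in Q$ such that $g(\hat x)\le\varepsilon$ and $f(\hat x)\le\min_Xf+\varepsilon$. It makes*
$$O\big(\sqrt n\,N^{7/4}\ln^4(2nN)\big)$$
*oracle calls and runs in time polynomial in $n$, $\rho$ and $N$.*

*Proof.* See Appendix 2.2.

## 4 Lower Bounds

The next two theorems apply to arbitrary randomized methods with unlimited computation and at most $L$ geometry queries. In both, $Q$ is the unit ball of the norm, and $B_2\subset Q\subset2nB_2$. The method can therefore evaluate the norm and its dual exactly. The body admits a differentiable prox function with $R^2=19\ln n$. The constants $c,C>0$ are absolute.

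**Theorem 3.** *Let $C\ln n\le N\le n$ and $n\le L\le e^{cn}$. Suppose a method makes fewer than*
$$c\,(n^2N)^{1/3}/\ln L$$
*oracle calls. In each of the following classes of instances of size at most $N$, there are a body and an oracle on which it fails with probability at least $0.99$.*

1. *$F$ is an exact subgradient field of a convex function, there are no functional constraints, and the oracle is resisting.*
2. *$F$ is a fixed $\delta$-monotone operator with $\delta\le\varepsilon/2$, and there are no functional constraints.*
3. *$F=0$, and there are at most $n$ fixed affine constraints.*

**Theorem 4.** *Let $n\le L\le e^{cn}$. Suppose a method makes fewer than $c\sqrt{n/\ln L}$ calls to an exact first-order oracle. Then there are a body and a fixed convex function $f$ with $M=3$ such that, with probability at least $0.99$,*
$$f(\hat x)-\min_Qf\ge\tfrac23\qquad\text{and}\qquad\sup_{x\in Q}\langle\nabla f(x),\hat x-x\rangle>\tfrac15 .$$

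*Proof.* Appendix 3 proves both theorems.

*Remark 3.* For polynomial $L$, Theorem 3 matches Theorem 1 up to logarithms. Theorem 4 matches Theorem 2 when $N$ is polylogarithmic. Mirror descent with the prox function solves the instance of Theorem 4 in $O(\ln n)$ calls.

*Remark 4.* When the prox function is available, using the first violated constraint does not change the iteration bound [1]. Without it, the choice matters. For polylogarithmic $N$, feasibility on a unit ball costs $\widetilde\Theta(\sqrt n)$ calls with the most violated constraint, and $\widetilde\Theta(n^{2/3})$ calls with the first violated one.

## 5 Conclusion

Without the simplicity assumption, the polynomial-time complexity of the constrained VI class studied in [1] is $n^{2/3}N^{1/3}$ up to logarithms. For fixed convex programs with exact subgradients, the exponent of $n$ is $1/2$.

The lower bounds concern bodies given by oracles, and they do not exclude better methods for a particular explicit body. Two questions remain open. One is the optimal power of $N$ in Theorem 2. The other concerns a fixed, exactly monotone operator that is not a gradient, with an exact oracle for $g$. For that class our results place the exponent of $n$ between $1/2$ and $2/3$.

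## Appendix 1: Proofs of the Lemmas in Section 1

**Proof of Lemma 1.** The function $\psi^*(y)=\max_{x\in Q}(\langle y,x\rangle-\psi(x))$ is 1-smooth with respect to $\|\cdot\|_*$, and $\psi^*(0)\le0$. Adding the $\zeta_i$ one at a time gives $\mathbb E\psi^*(a\sum\zeta_i)\le a^2k\sigma^2/2$ for every $a>0$. Now use $h_Q(y)\le(\psi^*(ay)+R^2)/a$ and optimize over $a$. ∎

**Proof of Lemma 2.** For a matrix $S$, put $\mu(S)=\mathbb E\,h_Q(SG)$. This function is convex and positively homogeneous, and it depends only on $SS^\top$.

(a) On positive definite matrices, consider the convex function
$$\phi(S)=n\mu(S)-\ln\det S=n\big(\mu(S)-1-\ln\mu(S)\big)+\big[n+n\ln\mu(S)-\ln\det S\big].$$
The first term on the right is nonnegative and vanishes when $\mu(S)=1$. The bracket is invariant under scaling. So the minimum of $\phi$ equals the minimum of the bracket.

Suppose $\phi(S)\le\min\phi+1/6$. Then the first term is at most $1/6$, which gives $\mu(S)\in[1/2,2]$. The bracket is within $1/6$ of its minimum, which gives (2) for $S^2$ because $e^{1/3}<2$. The matrix $A=(2\theta S)^2$ is then as required.

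It remains to find such an $S$. The minimizer $S_*$ satisfies $1=\mu(S_*)\ge\mathbb E|S_*G|$, so $S_*\preceq2I$. Optimality in the direction $vv^\top$, where $|v|=1$, gives $v^\top S_*^{-1}v\le n\mu(vv^\top)\le n\rho$. We may thus restrict to $(n\rho)^{-1}I\preceq S\preceq2I$.

Let $x$ maximize $\langle SG,\cdot\rangle$ on $Q$. The symmetric part of $nxG^\top-S^{-1}$ is a stochastic subgradient of $\phi$ with polynomially bounded second moment. Projected stochastic subgradient descent reaches expected error $1/600$ in polynomial time. Markov's inequality finishes the proof.

(b) Replacing $Q$ by $A^{1/2}Q$, we may assume $A=I$. Write $w=w(I)$. For $P\succeq0$ with trace 1, apply (2) to $A'=(I+P)^2$. This gives $4\le2(1+\mu(P)/w)^{2n}$, so $\mu(P)\ge w/(3n)$. By scaling and polar decomposition,
$$\operatorname{tr}Z\le3n\,\mu(Z)/w\quad\text{for every matrix }Z .$$

We use Pisier's inequality [22, Theorem 2.5]. For any norm on $\mathbb R^n$, here $\|\cdot\|_*$, and any square-integrable map $\chi:\mathbb R^n\to\mathbb R^n$, the matrix $Z=\mathbb E[\chi(G)G^\top]$ satisfies
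$$\mathbb E\|ZG\|_*\le C\ln(2n)\,\big(\mathbb E\|\chi(G)\|_*^2\big)^{1/2}.$$
Choose $\chi$ with $\|\chi(G)\|_*=1$ and $\langle\chi(G),G\rangle=\|G\|$. Then $\operatorname{tr}Z=\mathbb E\|G\|$ and $\mu(Z)\le C\ln 2n$. ∎

**Proof of Lemma 3.** (a) The functional $W$ is monotone in $K$ and equals 1 on a single point. The upper bound is McMullen's inequality [17] in Vitale's Gaussian form [25]:
$$\mathbb E\exp\max_{z\in K}\big(\langle G,z\rangle-|z|^2/2\big)\le\exp\mathbb E\,h_K(G).$$
We apply it to $A^{1/2}K$.

Let $\pi(x)$ be the point of $K$ nearest to $x$ in $|\cdot|_A$. The function $V(x)=\frac12|x-\pi(x)|_A^2$ has gradient $A(x-\pi(x))$, and $\int\nabla V\,e^{-V}=0$. So $x$ and $\pi(x)$ have the same mean, and this mean lies in $K$.

(b) A Gaussian vector with covariance $A+vv^\top$ can be written as $A^{1/2}G+\gamma v$, where $\gamma$ is an independent standard normal variable. In (3), bound the maximum of the sum by the sum of the maxima. The additional factor is $\mathbb E\exp\max_{a\in J}(\gamma a-a^2/2)$, where $J=\{\langle v,z\rangle:z\in K\}$. By (3) in dimension one, it equals $1+\operatorname{length}(J)/\sqrt{2\pi}$.

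(c) Change coordinates so that $A=I$, $\operatorname{cen}(K,A)=0$ and $K'\subset\{z_1\le-2\}$. Let $\varphi$ and $\varphi'\le\varphi$ be the integrands in (3) for $K$ and $K'$.

A half-space containing the mean of a log-concave distribution has mass at least $1/e$ [15, Lemma 5.12]. Therefore $\int_{x_1<0}\varphi'\le(1-e^{-1})\int\varphi$.

For $x_1\ge0$ and $z\in K'$, we have $|x-z|^2-|x-2e_1-z|^2=4(x_1-z_1)-4\ge4$. Hence $\varphi'(x)\le e^{-2}\varphi'(x-2e_1)$, and $\int_{x_1\ge0}\varphi'\le e^{-2}\int\varphi'$. The two bounds give
$$\int\varphi'\le\frac{1-e^{-1}}{1-e^{-2}}\int\varphi\le\frac34\int\varphi .\qquad∎$$

## Appendix 2: Proofs of the Theorems in Section 3

### 2.1 Proof of Theorem 1

Assume for now that $A_0$ and the points $x_k$ are computed successfully.

*Correctness.* Let $x\in X$. A non-productive step $i$ that uses constraint $j$ satisfies $\langle p_i,x_i-x\rangle\ge g_j(x_i)-g_j(x)>\varepsilon$. So $\operatorname{Res}(\lambda)\le\varepsilon$ implies $\sum_{i\in I}\lambda_i>0$ and
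$$\sum_{i\in I}\lambda_i\langle F(x_i),x_i-x\rangle\le\varepsilon\sum_{i\in I}\lambda_i .$$
By $\delta$-monotonicity, $\langle F(x),\hat x-x\rangle\le\varepsilon+\delta$. By convexity, $g(\hat x)\le\varepsilon$.

*The sets $Q_k$ have interior.* Suppose the test fails at step $k$. Then $\min\operatorname{Res}>3\varepsilon/4$. By the minimax theorem, some $z\in Q$ satisfies $\langle p_i,x_i-z\rangle>3\varepsilon/4$ for all $i\le k$. By (1),
$$z+\frac{Q-z}{12\sqrt N}\subset Q_{k+1}.\tag{4}$$

Suppose now that the first $T$ tests fail. Let $T_s$ and $T_l$ count the short and long steps among them.

*Long steps.* Each long step at least doubles $\det A_k$. Apply Lemma 1 to the vectors $\gamma_iv_i$ of the long steps, with independent standard normal $\gamma_i$. This gives $w(A_T)\le w(A_0)+8\sqrt{2NT_l}$. By (2),
$$2^{T_l}\le2\exp\big(16n\sqrt{2NT_l}/\theta\big).$$
If $T_l\ge2$, the resulting inequality $\frac12T_l\ln2\le16n\sqrt{2NT_l}/\theta$ bounds $T_l$. In all cases,
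$$T_l\le1+4300\,n^2N/\theta^2=1+4300\,\theta/\Lambda .\tag{5}$$

*Short steps.* By (1) and step 1, $|\langle p_k,x_k-\operatorname{cen}(Q_k,A_k)\rangle|\le\varepsilon/4$. At a short step, every $z\in Q_{k+1}$ therefore satisfies
$$\langle p_k,\operatorname{cen}(Q_k,A_k)-z\rangle\ge\varepsilon/4\ge2|p_k|_{A_k^{-1}}.$$
Also $p_k\ne0$, since $Q_{k+1}$ is nonempty. By Lemma 3(c), a short step multiplies $W(Q_k,A_k)$ by at most $3/4$. By Lemma 3(b) and (1), a long step multiplies it by at most $e^\Lambda$. Lemma 3(a) now gives
$$T_s\ln(4/3)\le4\theta+T_l\Lambda .\tag{6}$$
Since $\Lambda^2\le6N$, we have $\Lambda\le2\theta$. So (5) and (6) give $T=O(\theta)$.

*Implementation.* We cut off the run if (1) or this bound on $T$ is violated. Step 5 is a convex problem on a simplex. By (4), distances to $Q_k$ can be computed by the ellipsoid method. The eigenvalues of $A_k$ and $A_k^{-1}$ are polynomially bounded. Hence the log-concave density in (3) has polynomially bounded variance, and it can be sampled in polynomial time [15].

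A coordinatewise median of sample means, projected onto $Q$, carries out step 1 with any prescribed inverse-polynomial failure probability. Each step uses fresh random bits, so this also holds against a resisting oracle. A union bound and Lemma 2(a) complete the proof. ∎

### 2.2 Proof of Theorem 2

We first treat minimization without the constraint $g$.

*The extension.* Put $a(v)=2+f(v)-\langle\nabla f(v),v\rangle$, which lies in $[0,2]$ for $v\in Q$. Then
$$\tilde f(x)=\max_{v\in Q}\big[\langle\nabla f(v),x\rangle+a(v)\,t(x)\big],$$
and the maximum is attained at $v=x/t(x)$. So $\tilde f$ is convex and 3-Lipschitz. Since $f+2\ge1$ on $Q$, we also have $\tilde f(x)\ge t(x)$ and $\tilde f(x)\ge f(x/t(x))+2$.

One oracle call and the gradient of the norm give a gradient of $\tilde f$. At a Gaussian point, the gradient of the norm is obtained by finite differences. Indeed, a difference quotient of a convex function lies between the partial derivatives at its two ends. Its mean error is therefore at most the step length times a polynomial factor, and can be made negligible.

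*Smoothing.* Jensen's inequality and Lemma 2(b) give $0\le\bar f-\tilde f\le\eta$. The Gaussian distributions centered at $y$ and $y'$ have total variation distance at most $|y-y'|_A/(r\sqrt{2\pi})$. Hence
$$\|\nabla\bar f(y)-\nabla\bar f(y')\|_*\le3|y-y'|_A/r .\tag{7}$$

Here $h_Q=\|\cdot\|_*$, so Lemma 1 gives $\mathbb E\|\hat p-\nabla\bar f(y)\|_*\le6R\sqrt{2/b}\le\eta/2$. By the bounded differences inequality, the error exceeds $\eta$ with probability at most $e^{-b\eta^2/72}$. We assume that all estimates have error at most $\eta$. Under this assumption we show below that only $\operatorname{poly}(n/\eta)$ estimates are made, so a union bound justifies it.

We also show inductively that $\bar f(y)$ never increases. Thus $\|y\|\le\bar f(y)\le\bar f(0)\le3$ and $\|x_k-y\|\le4$.

*Line search.* Let $\varphi(\sigma)=\bar f(y_\sigma)$, so that $|D-\varphi'|\le4\eta$. If the accepted $\sigma$ is positive, then $\varphi'(\sigma)\le0$, and so $\varphi(\sigma)\le\varphi(0)$. If it is less than 1, then $\varphi'(\sigma)\ge-24\eta$. In every case the new point $y$ satisfies
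$$\langle\nabla\bar f(y),y-x_k\rangle\le24\eta .\tag{8}$$

During bisection, $\varphi'<-16\eta$ at the left end and $\varphi'>-8\eta$ at the right end. For $x\in Q$ we have $w(A)\ge\mathbb E|\langle A^{1/2}G,x\rangle|=\sqrt{2/\pi}\,|x|_A$. By (7), $\varphi'$ is therefore $O(\theta/r)$-Lipschitz. So a line search uses $O(\ln(n/\eta))$ estimates.

*Cut or descent.* The minimax theorem gives
$$\min_{|p|_{A^{-1}}\le\eta}\|\hat p-p\|_*=\max_{d\in Q}\big(\langle\hat p,d\rangle-\eta|d|_A\big).$$
Solving both problems within $\eta/2$ produces one of the two required vectors.

Along a descent step, (7) gives $\|\nabla\bar f-\hat p\|_*\le4\eta$, and hence $\langle\nabla\bar f,d\rangle\ge\eta|d|_A$. The step lowers $\bar f$ by at least $\eta^2r$. Since $1\le\bar f(y)\le3$, there are at most $2/(\eta^2r)=O(\theta)$ descents.

Every cut is a short step of Algorithm 1. It has $\|p_k\|_*\le4$, which agrees with the chosen size parameter. By (6) with $T_l=0$, there are $O(\theta)$ cuts.

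*Accuracy.* At a cut, $\|\nabla\bar f(y)-p_k\|_*\le6\eta$. Convexity and (8) give
$$\bar f(y)-\bar f(z)\le\langle p_k,x_k-z\rangle+36\eta\qquad\forall z\in Q .$$
This remains true for the final $y$. Averaging with the weights $\lambda$ yields $\bar f(y)\le\bar f(z)+44\eta$. Hence $f(y/t(y))\le f(z)+45\eta$ for all $z\in Q$.

The number of calls is $O(\theta b\ln(n/\eta))$. Since $Q$ has diameter 2, we have $R^2\ge1/2$ and $1/\eta=O(\sqrt N)$. The number of calls is thus $O(\sqrt nN^{7/4}\ln^3(2nN))$.

*The constraint.* Bisect on $v\in[f(0)-M,f(0)+M]$, starting with the upper end. For each $v$, minimize $\max\{f-v,g\}$ within $\varepsilon/2$. If the value found is at most $\varepsilon/2$, keep the point and move the upper end to $v$. Otherwise $v<\min_Xf$, and we move the lower end to $v$. Once the interval is shorter than $\varepsilon/2$, the last point kept is as required. This takes $O(\ln2N)$ runs, all with the same $A$. ∎

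## Appendix 3: Proofs of the Theorems in Section 4

### 3.1 The body

Put $n_*=n/(32\ln L)$ and $\tau=n_*^{-1/2}$. Choose positive integers $q$ and $\ell$ with $\tau^2q\ell^{3/2}\le1$. Set $T=q\ell$, $s=\ell\sqrt q$ and $\alpha=q^{-1/2}$. Then
$$s\tau^2\sqrt T\le1,\qquad\tau^2T\le\ell^{-1/2},\qquad T\le n/2 .\tag{9}$$

Let $u_1,\dots,u_T$ be a uniformly random orthonormal system. Split it into $q$ consecutive chains of length $\ell$. Let $z_{a,j}$ be the sum of the first $j$ vectors of chain $a$, with $z_{a,0}=0$. Define
$$Y=\{y:|y|\le\tau,\ |\langle u_i,y\rangle|\le\tau^2\ \ \forall i\},\qquad P_a=\operatorname{conv}\bigcup_{j=0}^{\ell}\big(\{\pm z_{a,j}\}+(\ell-j)Y\big),$$
$$Q=B_2+\Big\{\sum_{a=1}^q\xi_ax_a:\ x_a\in P_a,\ \xi\ge0,\ |\xi|\le1\Big\}.$$
Each point of a chain is thickened by one more copy of $Y$ than its successor. This extra copy will hide the successor from geometry queries.

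The set $Q$ is a symmetric convex body. Let $\|\cdot\|$ be its norm. It contains $z=\alpha\sum_iu_i$, and
$$\|p\|_*=|p|+\Big(\sum_ah_{P_a}(p)^2\Big)^{1/2},\qquad h_{P_a}(p)=\max_{0\le j\le\ell}\big[|\langle p,z_{a,j}\rangle|+(\ell-j)h_Y(p)\big].\tag{10}$$
In particular,
$$\|p\|_*\le|p|+s\,h_Y(p)+\Big(\sum_a\Big(\sum_{i\in\text{chain }a}|\langle p,u_i\rangle|\Big)^2\Big)^{1/2}.\tag{11}$$
We have $h_Y(u_i)\le\tau^2$ and $h_Y(p)\le\tau|p|$. It follows that $\|u_i\|_*\le3$ and $Q\subset2nB_2$.

**Lemma 4.** *The body $Q$ admits a differentiable prox function with $R^2=19\ln n$.*

*Proof.* Let $U$ be the span of the $u_i$, and write $y=y_U+y_\perp$ for the orthogonal decomposition. Put $\beta=1+s\tau$ and $\kappa=1+1/\ln n$. For $y\in\mathbb R^n$ and $\lambda_1,\dots,\lambda_q\in\mathbb R^\ell$, define
$$\mathcal L(y,\lambda)=y+\sum_{a,j}\lambda_{a,j}z_{a,j},\qquad[y,\lambda]^2=|y_U|^2+\frac{|y_\perp|^2}{\beta^2}+\sum_a|\lambda_a|_1^2,$$
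$$\Psi(y,\lambda)=\frac12\Big(|y_U|^2+\frac{|y_\perp|^2}{\beta^2}+e^2\ln n\sum_a|\lambda_a|_\kappa^2\Big).$$
The function $\frac12|\cdot|_\kappa^2$ is $(\kappa-1)$-strongly convex with respect to $|\cdot|_\kappa$ [3]. Also $|\lambda_a|_1\le e|\lambda_a|_\kappa$. So $\Psi$ is 1-strongly convex with respect to the norm $[\cdot]$.

The body $Q$ contains $B_2+sY$, and hence $\beta B_2\cap U^\perp$. It also contains $\mathcal L(0,\lambda)$ whenever $\sum_a|\lambda_a|_1^2\le1$. The triangle inequality gives $\|\mathcal L(y,\lambda)\|\le\sqrt3\,[y,\lambda]$. Therefore
$$\psi(x)=3\min\{\Psi(y,\lambda):\mathcal L(y,\lambda)=x\}$$
is 1-strongly convex with respect to $\|\cdot\|$. It is differentiable, being an infimal convolution with a positive definite quadratic.

Every $x\in Q$ equals $\mathcal L(y,\lambda)$ for some $y\in B_2+sY$ and some $\lambda$ with $\sum_a|\lambda_a|_1^2\le1$. For such $y$ we have $|y_\perp|\le\beta$, and (9) gives $|y_U|\le1+s\tau^2\sqrt T\le2$. Thus $0\le\psi(x)\le\frac32(5+e^2\ln n)\le19\ln n$. ∎

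### 3.2 Geometry queries reveal nothing new

For $0\le t\le T$, define $Y^t$ like $Y$, but impose only the inequalities with $i\le t$. Define $Q^t$ like $Q$, but use $Y^t$ and keep only the points $z_{a,j}$ that lie in the span of $u_1,\dots,u_t$. Thus $Q^t$ depends only on $u_1,\dots,u_t$.

Let $\Pi_t$ be the projection onto the orthogonal complement of these $t$ vectors. Call $y$ *$t$-blind* if
$$|\langle u_i,y\rangle|\le\tau|\Pi_ty|\quad\forall i>t,\qquad\Big|\sum_{i>t}\langle u_i,y\rangle\Big|\le\tau\sqrt T\,|y| .$$
A cap $\{x_1\ge\tau\}$ on the unit sphere of $\mathbb R^d$ has measure at most $e^{-d\tau^2/2}$ [2]. Given $u_1,\dots,u_t$, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. So is their normalized sum. Hence a vector determined by $u_1,\dots,u_t$ fails to be $t$-blind with probability at most $\pi_0=2nL^{-8}$.

**Lemma 5.** *A geometry query determined by $u_1,\dots,u_t$ has the same answer for $Q$ and for $Q^t$ with probability at least $1-6\pi_0$.*

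*Proof.* Condition on $u_1,\dots,u_t$. We first prove two facts.

(i) *A given $x\in Q^t$ lies in $Q$ with probability at least $1-\pi_0$.* Expand $x$ according to the definition of $Q^t$. By convexity, all the elements of $Y^t$ in this expansion can be replaced by one weighted average $y\in Y^t$. If $y$ is $t$-blind, then $|\langle u_i,y\rangle|\le\tau^2$ for all $i$. In that case $y\in Y$ and $x\in Q$.

(ii) *If $p$ is $t$-blind, then $h_Q(p)\le h_{Q^t}(p)$.* When $\Pi_tp\ne0$, the vector $\tau\Pi_tp/|\Pi_tp|$ belongs to $Y$. So in all cases
$$h_Y(p)\ge\tau|\Pi_tp|\ge|\langle p,u_i\rangle|\qquad\forall i>t .$$
In the maximum in (10), a term whose last vector has index greater than $t$ is therefore no larger than the preceding term. These terms can be dropped. Since $h_Y\le h_{Y^t}$, the claim follows.

Now let $y$ be the query. Let $x$ be its projection onto $Q^t$, and put $p=y-x$. Then $h_{Q^t}(p)=\langle p,x\rangle$. With probability at least $1-2\pi_0$, we have $x\in Q$ and $h_Q(p)\le\langle p,x\rangle$. In that case $x$ is also the projection onto $Q$.

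For the gauge, apply the same argument to the boundary point of $Q^t$ on the ray through $y$ and a supporting functional there.

The shortest maximizer is the limit of the projections of $jy$ as $j\to\infty$. For each $j$, the two projections agree with probability at least $1-2\pi_0$. By the reverse Fatou lemma, they agree for infinitely many $j$ with at least that probability. Their limits then agree. ∎

### 3.3 The ideal run

Fix the random bits of a method that makes fewer than $T$ calls. We may assume that it calls the oracle at exactly $T-1$ points $x_1,\dots,x_{T-1}$ and outputs $x_T$. We also let it project each of these points onto $Q$ before use. This changes nothing in a real run, and the number of geometry queries stays at most $2L$. These budgets are enforced whatever the answers are.

In each case below we specify an *ideal answer* to call $t$. It depends only on $u_1,\dots,u_t$ and $x_1,\dots,x_t$. In the *ideal run*, calls receive their ideal answers, and geometry queries made after exactly $t$ calls are answered for $Q^t$. By induction, these queries and the point $x_{t+1}\in Q^t$ are determined by $u_1,\dots,u_t$.

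Let $H_t=\Pi_{t-1}\operatorname{span}(x_1,\dots,x_t)$, and let $d_t$ be the orthogonal projection of $u_t$ onto $H_t$. Choose an orthonormal basis of $H_t$ as a function of $u_1,\dots,u_{t-1}$. Let $\mathcal E$ be the event that, in the ideal run:

- all geometry answers are correct for $Q$;
- for each $t$, the point $x_t$ and the basis of $H_t$ are $(t-1)$-blind;
- for each $t$, the vector $d_t$ is $t$-blind.

By Lemma 5, $\mathcal E$ fails with probability at most $(12L+3T^2)\pi_0<0.01$.

We show that on $\mathcal E$ the ideal answers are the real answers and the method fails. The real and ideal runs then coincide by induction. Averaging over the random bits gives one system $(u_i)$ on which the method fails with probability at least $0.99$.

Since $x_t\in Q^{t-1}$, we have $|\Pi_{t-1}x_t|\le1+s\tau$. So on $\mathcal E$,
$$|\langle u_i,x_t\rangle|\le\tau+s\tau^2\qquad\forall i\ge t .\tag{12}$$
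Below, $\bar x=(x_T+z)/2\in Q$. Note that $x_T-\bar x=\bar x-z$.

### 3.4 Proof of Theorem 3

Take
$$q=\Big\lfloor\min\Big\{\frac{N}{6\cdot10^4\ln n},\,2^{-21}n_*\Big\}\Big\rfloor,\qquad\ell=\big\lfloor(n_*/q)^{2/3}\big\rfloor\ge2^{14}.$$
For suitable absolute constants, $q\ge1$ and $T\ge\frac12n_*^{2/3}q^{1/3}\ge c(n^2N)^{1/3}/\ln L$. By scaling, we may take $\varepsilon=\alpha/8$. All the instances below have $M\le7$. By Lemma 4, their size is at most $49\cdot19\cdot64\,q\ln n\le N$.

*Class 1.* Put $v_t=u_t-d_t$. This vector is orthogonal to $u_1,\dots,u_{t-1}$ and to $H_t$, and hence to $x_1,\dots,x_t$. Define
$$f(x)=\max_{i\le T}\Big(-\langle v_i,x\rangle-\frac{\alpha i}{16T}\Big),$$
and let $F(x)=-v_i$ for the least maximizing index $i$. At $x_t$, every piece with $i>t$ is strictly below piece $t$. So $F(x_t)$ is determined by the first $t$ pieces. This rule is both the resisting oracle and the ideal answer.

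On $\mathcal E$ we have $|d_t|\le\tau\sqrt T$. The product $\langle d_t,u_i\rangle$ is zero for $i<t$. It equals $|d_t|^2\le\tau^2T$ for $i=t$, and its absolute value is at most $\tau^2\sqrt T$ for $i>t$. By (9) and (11),
$$\|d_t\|_*\le\tau\sqrt T+s\tau^2\sqrt T+\big(\tau^2T+s\tau^2\sqrt T\big)\le4 .$$
Thus $\|v_t\|_*\le7$.

The second blindness inequality gives $|\langle d_t,z\rangle|\le2\alpha\tau^2T\le\alpha/8$. So $\langle v_t,z\rangle\in[7\alpha/8,9\alpha/8]$. It follows that $f(z)\le-7\alpha/8$, while the last piece gives $f(\bar x)\ge-5\alpha/8$. Therefore
$$\langle F(\bar x),x_T-\bar x\rangle=\langle F(\bar x),\bar x-z\rangle\ge f(\bar x)-f(z)\ge\alpha/4>\varepsilon .$$

*Class 2.* Put $\nu=2\alpha/\sqrt\ell\le\alpha/64$. By (9), the right side of (12) is at most $\nu$. For $x\in Q$, replace each number $\langle u_i,x\rangle$ that lies in $[-\nu,\nu]$ by zero. Let $F(x)=-u_i$, where $i$ is the least index minimizing the resulting numbers.

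With $f(x)=\max_i(-\langle u_i,x\rangle)$, we have
$$\langle F(x),x-y\rangle\ge f(x)-f(y)-2\nu\qquad\forall x,y\in Q .$$
So $F$ is $\delta$-monotone with $\delta=4\nu\le\varepsilon/2$.

The ideal answer applies the same rule to the indices $i\le t$. It is correct on $\mathcal E$, because at $x_t$ all the numbers with $i\ge t$ are replaced by zero. Finally, $f(z)=-\alpha$ and $f(\bar x)\ge-(\alpha+\nu)/2$. Hence
$$\langle F(\bar x),x_T-\bar x\rangle\ge(\alpha-5\nu)/2>\varepsilon+\delta .$$

*Class 3.* Let $g_i(x)=\alpha-\langle u_i,x\rangle$ for $i\le T$. The point $z$ is feasible. The ideal answer examines only $g_1,\dots,g_t$. On $\mathcal E$ we have $g_t(x_t)\ge\alpha-\nu>\varepsilon$, so this answer is correct. The same inequality with $t=T$ shows that the output is not an $\varepsilon$-solution. ∎

### 3.5 Proof of Theorem 4

Take $q=1$ and $T=\ell=\lfloor1/(24\tau)\rfloor$. Then $T\ge c\sqrt{n/\ln L}$, and the right side of (12) is at most $2\tau$. Let
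$$f(x)=\max_{i\le T}\big(-\langle u_i,x\rangle-6\tau i\big).$$
The oracle returns $f(x)$ and the gradient of the first maximal piece. The ideal answer uses only the first $t$ pieces. On $\mathcal E$, every later piece is strictly below piece $t$ at $x_t$, so the ideal answer is correct.

We have $f(z)\le-1$. The last piece gives $f(x_T)\ge-2\tau-\frac14\ge-\frac13$ and $f(\bar x)\ge-\frac34-\tau$. Thus $f(x_T)-\min_Qf\ge\frac23$, and
$$\langle\nabla f(\bar x),x_T-\bar x\rangle\ge f(\bar x)-f(z)\ge\tfrac14-\tau>\tfrac15 .\qquad∎$$
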